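# Secret Key Agreement and Secure Omniscience of Finite Linear Sources: How Far Is the Intrinsic Bound from Capacity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two-user finite linear sources, and for tree-PIN sources with a linear wiretapper, the wiretap secret key capacity equals the intrinsic upper bound. We show that this fails for general finite linear sources. Over every odd prime field there are sources, with a growing number of users, whose capacity tends to zero while the intrinsic and Gohari–Anantharam bounds stay at a positive constant. Over every finite field there are PIN sources for which these bounds underestimate the minimum leakage rate for omniscience by an arbitrarily large factor. Conversely, for every finite linear source with $m$ users, secure omniscience attains at least a fraction $1/(m2^{m-1})$ of the intrinsic bound. For three users in characteristic $p$, it attains at least a fraction $1-7/\log_2p$. These are approximate forms of the conjectured duality between secret key agreement and secure omniscience. The exact duality remains open.

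## I. Introduction

Csiszár and Narayan [1] determined the multiterminal secret key capacity for a wiretapper who sees only the public discussion. For a wiretapper with side information, they bounded the capacity $C_{\rm W}$ by handing a degraded copy of that information to every user. This is the *intrinsic bound*, a multiterminal version of the bound of Maurer and Wolf [2]. Gohari and Anantharam [3] strengthened it.

Chan, Kashyap, Vippathalla and Zhou [4] introduced secure omniscience, in which the users exchange all their observations at the least possible leakage rate $R_{\rm L}$. The entropy that is not leaked can be turned into a key. They proved that this key is optimal for a two-user finite linear source (FLS). In [5] they proved the same for pairwise independent network (PIN) sources on trees with a linear wiretapper. In both cases the capacity is the intrinsic bound. They conjectured that secure omniscience is optimal for every FLS, and singled out general PIN sources as a difficult open case.

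Later work shows that this duality holds whenever a perfect linear scheme is optimal [6]. It also characterizes when the capacity is positive, and determines the capacity of minimally connected hypergraphical sources [7]. For nonlinear sources the intrinsic bound is known to be loose [8], and it can even be positive when the capacity is zero [9]. We know of no earlier example of a gap for an FLS.

We show that the intrinsic bound is not the capacity of an FLS, even for binary PIN sources. For ternary sources with $m$ users it can exceed the capacity by a factor of order $\sqrt m$, and so can the Gohari–Anantharam bound. We also show that a large ratio requires many users. For fixed $m$, the bound, the capacity and the key rate of secure omniscience agree up to a constant factor, whatever the field and dimension. For three users the factor tends to one as the characteristic grows.

Our converse builds on an inequality of Chan, Mukherjee, Kashyap and Zhou [10, Theorem 4.1] for rate-limited discussion without side information. The new point is that unlimited discussion also has a budget, because it cannot reveal more than the entropy of the source. One division of this budget among the users must work against all degraded wiretappers simultaneously.

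For achievability we turn the source into a channel, as Maurer did [11], and use linear hashing in the manner of Körner and Marton [12]. One scheme keeps the positions at which all users drew the same bit. Alabi and Varshney [13] use such a filter on stabilizer states, at a rate that does not grow with the field size. Hashing is what makes our rate proportional to the intrinsic bound. Our three-user scheme embeds integer intervals in a prime field, an idea related to the nonlinear repair schemes of Con and Tamo [14]. It then uses interaction to alternate between arithmetic modulo $p$ and modulo powers of two.

Section II sets up the problem, and Section III states the results. Section IV contains the proofs, apart from the three-user protocol of Section V and one computation left to the Appendix. Section VI lists what remains open.

## II. Problem formulation

Let $V=\{1,\dots,m\}$, $m\ge2$, be the set of users, and let $(Z_V,Z_{\rm w})$ be a finite-valued source. User $i$ observes $n$ i.i.d. samples $Z_i^n$ and has finite-valued private randomness $\Theta_i$, independent of everything else. The users broadcast $F=(F_1,\dots,F_T)$, with no limit on $T$ or on the message lengths. Message $F_t$ is sent by a prescribed user $i_t$ and is a function of $(Z_{i_t}^n,\Theta_{i_t},F^{t-1})$. The wiretapper observes $(Z_{\rm w}^n,F)$. Logarithms are to base 2, and $I(\cdot\wedge\cdot)$ is mutual information.

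Fixing the value of $F^t$ imposes a separate condition on each pair $(Z_i^n,\Theta_i)$. This gives a standard fact.

**(P)** Given $(Z_V^n,Z_{\rm w}^n,F^t)$, the $\Theta_i$ are independent, and the law of $\Theta_i$ depends only on $(Z_i^n,F^t)$.

### A. Secure Omniscience

In an omniscience scheme every user recovers $Z_V^n$ with probability tending to one. The minimum leakage rate $R_{\rm L}$ is the infimum of $\limsup_n\frac1nI(F\wedge Z_V^n|Z_{\rm w}^n)$ over such schemes. We write
$$C_{\rm O}:=H(Z_V|Z_{\rm w})-R_{\rm L}$$
for the rate that stays hidden. The conjectured duality says that $C_{\rm O}=C_{\rm W}$ for every FLS.

### B. Secret Key Agreement

In a key agreement scheme every user recovers a key $K\in\mathcal K$ with probability tending to one, and $\log|\mathcal K|-H(K|F,Z_{\rm w}^n)\to0$. The capacity $C_{\rm W}$ is the supremum of $\liminf_n\frac1n\log|\mathcal K|$ over such schemes.

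### C. Finite linear source with linear wiretapper

In an FLS over $\mathbb F_q$, all observations are linear functions of one uniform vector. Thus $Z_V$ is uniform on a subspace $\mathcal X\subseteq\prod_i\mathcal Z_i$. Given $Z_{\rm w}$, it is uniform on a coset of a fixed subspace $N\subseteq\mathcal X$. This coset is a sufficient statistic, so we may take
$$Z_{\rm w}=Z_V+N .$$
In a PIN source, each edge of a multigraph on $V$ carries an independent uniform symbol, and each user sees the incident edges.

Let $\pi_i$ be the projection onto $\mathcal Z_i$. Define the *syndrome map*
$$\sigma:N^V\to\Big(\prod_i\mathcal Z_i\Big)\Big/\mathcal X,\qquad \sigma(u)=(\pi_iu_i)_{i\in V}+\mathcal X .$$
It is linear and vanishes on constant tuples. For $a\in\mathbb F_q^V$ and $g\in N$, write $a\otimes g=(a_ig)_{i\in V}$. Let $A_0=\{a\in\mathbb F_q^V:a_1=0\}$. For a subspace $A\subseteq A_0$, put
$$\rho(A)=\dim\sigma(A\otimes N).$$
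Partitions $\mathcal P$ of $V$ always have at least two cells. The vectors of $A_0$ that are constant on every cell form a subspace $A_{\mathcal P}$ of dimension $|\mathcal P|-1$.

### D. Motivating example

Let $p$ be an odd prime, let $t,\omega$ be independent and uniform on $\mathbb F_p$, and set
$$Z_1=t,\qquad Z_2=t+\omega,\qquad Z_3=t+2\omega,\qquad Z_{\rm w}=\omega. \tag{1}$$
Such configurations also arise in repair [14] and distributed computation [15]. The intrinsic bound is $\frac12\log p$, and Section V comes within $3.1$ bits of it.

Users 1 and 2 have independent observations. So user 3 must disclose at least one bit about the source for each bit of key. We will build sources that collapse to (1) under many different degradations of the wiretapper, with a different small group playing user 3 each time. Each degradation alone permits a large key. But the source has too little entropy for all these groups to disclose what they must.

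## III. Main results

We start from two known results.

**Proposition 1** ([4, Theorem 1]). *For every source, $C_{\rm O}\le C_{\rm W}$.*

When a variable $J$ is known to all users and is the wiretapper's only side information, the key capacity is [1], [16]
$$C_{\rm P}(Z_V|J)=\min_{\mathcal P}\frac{\sum_{P\in\mathcal P}H(Z_P|J)-H(Z_V|J)}{|\mathcal P|-1}. \tag{2}$$

**Proposition 2** ([1], [3]). *For every source, $C_{\rm W}\le C_{\rm GA}\le C_{\rm I}$, where*
$$C_{\rm I}=\inf_{J-Z_{\rm w}-Z_V}C_{\rm P}(Z_V|J),\qquad C_{\rm GA}=\inf_J\big[C_{\rm P}(Z_V|J)+I(Z_V\wedge J|Z_{\rm w})\big].$$

These are the quantities we call the intrinsic and Gohari–Anantharam bounds. The infima include nonlinear and randomized $J$. For an FLS they can be evaluated exactly.

**Lemma 1.** *For every FLS over $\mathbb F_q$,*
$$C_{\rm GA}=C_{\rm I}=\min_{\mathcal P}\frac{\rho(A_{\mathcal P})}{|\mathcal P|-1}\log q .$$

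Our first theorem shows that this value can be far from the capacity.

**Theorem 1.**

*(a) For every odd prime $p$ and integer $k\ge2$, there is an FLS over $\mathbb F_p$ with $H(Z_V|Z_{\rm w})=\log p$ and*
$$C_{\rm I}=\frac{p-2}{p-1}\log p,\qquad 0<C_{\rm O}\le C_{\rm W}\le\binom{p-1}{2}\frac{p(p-1)}{p^k-1}\log p .$$
*For $p=3$ it has $m=1+3^k(3^k+1)/2$ users, and $C_{\rm I}/C_{\rm W}\ge(\sqrt m-1)/12$.*

*(b) For every $\mathbb F_q$ and all integers $s,d\ge2$, there is a PIN source with a linear wiretapper such that, in units of $\log q$, $H(Z_V|Z_{\rm w})=s$ and*
$$C_{\rm I}=s-\frac{2}{s(s+1)},\qquad s-\frac1s\le C_{\rm O}\le C_{\rm W}\le s-\frac1s+\frac2d .$$

In (a), Propositions 1 and 2 force only a fraction $1/(p-1)$ of $H(Z_V|Z_{\rm w})$ to leak. In fact almost all of it must leak when $k$ is large. In (b), both $C_{\rm W}$ and $R_{\rm L}$ are determined as $d\to\infty$, and the limit of $R_{\rm L}$ is $(s+1)/2$ times the lower bound from these propositions. For $q=s=2$, the capacity tends to $3/2$ bits while $C_{\rm I}=5/3$ bits.

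The upper bounds come from the following single-letter converse, which holds for any finite-valued source.

**Theorem 2.** *Let $J_0$ be a function of $Z_{\rm w}$. There are numbers $c_i\ge0$ with $\sum_{i\in V}c_i\le H(Z_V|J_0)$ such that the following holds. For every function $J$ of $Z_{\rm w}$ that determines $J_0$, and all disjoint nonempty $P_1,\dots,P_r\subseteq V$ with $r\ge2$ and union $B$,*
$$(r-1)C_{\rm W}\le\sum_{l=1}^rH(Z_{P_l}|J)-H(Z_B|J)+\sum_{i\notin B}c_i . \tag{3}$$

Taking $B=V$ recovers (2). The additional strength comes from using the same $c_i$ for every $J$.

The next theorem limits the size of the gap.

**Theorem 3.** *Consider an FLS with $m$ users over a field of characteristic $p$.*

*(a) For every $m\ge2$,*
$$\frac{C_{\rm I}}{m2^{m-1}}\le C_{\rm O}\le C_{\rm W}\le C_{\rm I}.$$

*(b) If $m=3$, then*
$$\Big(1-\frac{7}{\log p}\Big)C_{\rm I}\le C_{\rm O}\le C_{\rm W}\le C_{\rm I}.$$

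Part (b) is informative for $p>128$. Since $C_{\rm I}\le H(Z_V|Z_{\rm w})$, it determines $C_{\rm W}$ and $R_{\rm L}$ to within $7\dim_{\mathbb F_p}N$ bits.

All our schemes go through a reduction to a channel.

**Definition 1.** In one use of the *syndrome channel*, each user $i$ chooses an input $u_i\in N$. Everyone receives $\sigma(u)$, and the wiretapper also receives $(u_i-u_1)_{i\in V}$. A protocol has $n$ uses interleaved with public discussion, and the users start with private randomness only. Let $Y_{\rm w}$ be the wiretapper's entire record. A rate $R$ is *attainable* if there are protocols in which every user recovers, without error, all the inputs and a common variable $K$ with $\liminf_n\frac1nH(K|Y_{\rm w})\ge R$.

**Lemma 2.** *If $R$ is attainable, then $C_{\rm O}\ge R$.*

**Lemma 3.**

*(a) Let $N'\subseteq N$ be a subspace and $\rho'(A)=\dim\sigma(A\otimes N')$. Using only inputs from $N'$, every rate below*
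$$\min_{0\ne A\subseteq A_0}\frac{\rho'(A)}{\dim A}\log q$$
*is attainable.*

*(b) Let $\Gamma=\min_{|\mathcal P|=2}\rho(A_{\mathcal P})\log q$. Every rate below $\Gamma/(m2^{m-1})$ is attainable.*

Nonpositive rates are attained by zero inputs, so we consider only positive rates below.

## IV. Proofs

### A. Proof of Theorem 2

Fix a key agreement scheme of block length $n$, and set
$$c_i=\frac1n\sum_{t:\,i_t=i}I(F_t\wedge Z_V^n\,|\,J_0^n,F^{t-1}).$$
By the chain rule, $\sum_ic_i=\frac1nI(F\wedge Z_V^n|J_0^n)\le H(Z_V|J_0)$.

Now fix $J$ and $P_1,\dots,P_r$. Write $\tilde Z_P=(Z_P^n,\Theta_P)$ and
$$\Phi_t=\sum_lH(\tilde Z_{P_l}|J^n,F^t)-H(\tilde Z_B|J^n,F^t).$$
Independence of the private randomness gives
$$\Phi_0=n\Big[\sum_lH(Z_{P_l}|J)-H(Z_B|J)\Big].$$
The increments are
$$\Phi_t-\Phi_{t-1}=I(F_t\wedge\tilde Z_B|J^n,F^{t-1})-\sum_lI(F_t\wedge\tilde Z_{P_l}|J^n,F^{t-1}).$$
If $i_t\in P_l$, the first term and the $l$th summand both equal $H(F_t|J^n,F^{t-1})$. The increment is then at most zero. If $i_t\notin B$, the increment is at most
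$$\begin{aligned}I(F_t\wedge\tilde Z_B|J^n,F^{t-1})&\overset{(a)}\le I(F_t\wedge Z_V^n,Z_{\rm w}^n,\Theta_B\,|\,J_0^n,F^{t-1})\\&\overset{(b)}=I(F_t\wedge Z_V^n\,|\,J_0^n,F^{t-1}).\end{aligned}$$
Here (a) holds because $J$ is a function of $Z_{\rm w}$ and determines $J_0$, and (b) follows from (P). Hence
$$\Phi_T\le\Phi_0+n\sum_{i\notin B}c_i. \tag{4}$$

With all entropies conditioned on $(J^n,F)$, we have
$$H(\tilde Z_{P_l})=H(K)+H(\tilde Z_{P_l}|K)-H(K|\tilde Z_{P_l}),\qquad H(\tilde Z_B)\le H(K)+\sum_lH(\tilde Z_{P_l}|K).$$
Fano's inequality and secrecy therefore give
$$\Phi_T\ge(r-1)H(K|Z_{\rm w}^n,F)-\sum_lH(K|\tilde Z_{P_l},F)\ge(r-1-o(1))\log|\mathcal K|-O(1).$$
Take schemes whose key rates tend to $C_{\rm W}$, and pass to a subsequence along which $(c_i)_{i\in V}$ converges. This vector does not depend on $J$ or on the $P_l$. By (4), its limit satisfies all the inequalities (3). ∎

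### B. Proof of Lemma 2

Spend one source sample on each channel use. User $i$, with input $u_i$, announces $Z_i+\pi_iu_i$. The announced vector lies in the coset $\sigma(u)$, so everyone obtains the channel output. A user who recovers all the inputs recovers $Z_V^n$. Thus the users attain omniscience without error.

Put $Z'=Z_V+u_1$. The announced vector is $Z'+(\pi_i(u_i-u_1))_i$, and $Z_{\rm w}=Z'+N$. The run of the channel protocol is a function of $\Theta_V$ alone. So $Z'^n$ is uniform on $\mathcal X^n$ and independent of $(K,Y_{\rm w})$. Since $(F,Z_{\rm w}^n)$ is a function of $(Y_{\rm w},Z'^n)$,
$$H(K|F,Z_{\rm w}^n)\ge H(K|Y_{\rm w}).$$

The variable $K$ is a function of $(\Theta_1,F)$ and also of $(\Theta_2,F)$. By (P), it is then a function of $(Z_V^n,F)$. Therefore $H(Z_V^n|F,Z_{\rm w}^n)\ge H(K|Y_{\rm w})$, and the leakage rate is at most $H(Z_V|Z_{\rm w})-R$. ∎

### C. Proof of Lemma 3 and Theorem 3(a)

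Both parts of the lemma use one construction. Fix public vectors $g_1,\dots,g_L\in N^n$. User $i$ draws coefficients $\beta_{i1},\dots,\beta_{iL}$ and sends $\sum_l\beta_{il}g_l$ over $n$ channel uses. With $\beta_l=(\beta_{il})_{i\in V}$, the output is $\sum_l\sigma(\beta_l\otimes g_l)$, where $\sigma$ acts on each use separately.

*Part (a).* Let $R$ be below the stated rate and $L=\lfloor nR/\log q\rfloor$. Let the coefficients be uniform on $\mathbb F_q$, and draw the $g_l$ independently and uniformly from $(N')^n$.

Suppose $\gamma_1,\dots,\gamma_L\in A_0$ span $A\ne0$. Then $\sum_l\sigma(\gamma_l\otimes g_l)$ is uniform on $\sigma(A\otimes N')^n$, so it vanishes with probability $q^{-n\rho'(A)}$. There are at most $q^{L\dim A}$ such tuples for each of the finitely many $A$. For large $n$, the union bound gives a choice of the $g_l$ for which none of these sums vanishes.

With this choice, the output determines all the differences $\beta_{il}-\beta_{1l}$. Each user then recovers every coefficient. The wiretapper's record is a function of these differences, and $K=(\beta_{1l})_l$ is independent of them. Hence $H(K|Y_{\rm w})=L\log q$.

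*Part (b).* Fix $0<\Gamma'<\Gamma$ and let $L=\lfloor n\Gamma'/m\rfloor$. Let the coefficients be uniform on $\{0,1\}$, and draw the $g_l$ independently and uniformly from $N^n$. Let $Q(\beta)$ be the set of $l$ for which $\beta_l$ is a constant vector.

Suppose $Q(\beta)\ne Q(\beta')$. For some $l$, the vector $\beta_l-\beta'_l$ is, up to sign and an additive constant, the indicator of a nonempty proper subset of $V$. The corresponding term $\sigma((\beta_l-\beta_l')\otimes g_l)$ is uniform on a set of size at least $2^{n\Gamma}$, and is independent of the other terms. So $\beta$ and $\beta'$ give the same output with probability at most $2^{-n\Gamma}$. There are $2^{mL}\le2^{n\Gamma'}$ candidates $\beta'$. Hence we can fix the $g_l$ so that the output determines $Q=Q(\beta)$ with probability $1-o(1)$ over $\beta$.

Put $\hat Q=Q$ if the output determines $Q$, and $\hat Q=\emptyset$ otherwise. The users announce $\beta_l$ for $l\notin\hat Q$, after which each of them knows all the coefficients. Let $K=(\beta_{1l})_{l\in\hat Q}$.

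Condition on $Q$ and $(\beta_l)_{l\notin Q}$. These data determine the output, the input differences and $\hat Q$. The bits $(\beta_{1l})_{l\in Q}$ remain independent and uniform. Thus
$$H(K|Y_{\rm w})\ge\mathbb E|\hat Q|\ge L\,(2^{1-m}-o(1)).$$
This proves the lemma.

Lemma 1 gives $\Gamma\ge C_{\rm I}$. So Theorem 3(a) follows from Lemma 2 and Propositions 1 and 2. ∎

### D. Proof of Theorem 1(a)

*The source.* Let $D=p^k$. Let $\Omega$ be the span, over $\mathbb F_p$, of the indicator functions $1_\lambda$ of the affine lines $\lambda\subset\mathbb F_p^k$. Draw $t\in\mathbb F_p$ and $x\in\Omega$ independently and uniformly. There is one user for each set $S\subset\mathbb F_p^k$ with $|S|\le p-1$, and user 1 is the empty set. Put
$$Z_S=t+x(S),\qquad x(S):=\sum_{z\in S}x(z),\qquad Z_{\rm w}=x .$$
Here $Z_V$ determines $(t,x)$, and $N$ consists of the constant vectors. Every $x\in\Omega$ has coordinate sum zero, so $H(Z_V)\le D\log p$.

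*Value of the intrinsic bound.* A polynomial of degree at most $p-2$ sums to zero on every line, so it is orthogonal to $\Omega$. Given at most $p-1$ points, a product of at most $p-2$ affine forms can be chosen to vanish at all but exactly one of them. Hence every nonzero $x\in\Omega$ has at least $p$ nonzero coordinates.

By the Cauchy–Davenport inequality $|X+Y|\ge\min\{p,|X|+|Y|-1\}$, the subset sums of any $p-1$ nonzero elements cover $\mathbb F_p$. Therefore
$$\{x(S):S\in V\}=\mathbb F_p\quad\text{for every nonzero }x\in\Omega. \tag{5}$$

Fix a partition $\mathcal P$. Let $\Omega_{\mathcal P}$ be the space of $x\in\Omega$ for which $x(S)$ is constant on each cell, and let $j=\dim\Omega_{\mathcal P}$. The kernel of $\sigma$ on $A_{\mathcal P}\otimes N$ is isomorphic to $\Omega_{\mathcal P}$, so
$$\rho(A_{\mathcal P})=|\mathcal P|-1-j .$$

Each cell defines a linear form $x\mapsto x(S)$ on $\Omega_{\mathcal P}$, that is, a point of the dual space. By (5), these points meet every affine hyperplane of that space. The theorem of Jamison [17] and Brouwer and Schrijver [18] states that a subset of $\mathbb F_p^j$ meeting every affine hyperplane has at least $j(p-1)+1$ points. Thus $j/(|\mathcal P|-1)\le1/(p-1)$.

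For a fixed line $\lambda$, partitioning the users by $|S\cap\lambda|$ gives $p$ cells and $j\ge1$, so equality is attained. Lemma 1 gives $C_{\rm I}=\frac{p-2}{p-1}\log p$. Theorem 3(a) then gives $C_{\rm O}>0$.

*Converse part.* Apply Theorem 2 with $J_0$ constant. For a line $\lambda$, take
$$J=x+\operatorname{span}(1_\lambda),\qquad P_1=\{S:|S\cap\lambda|=0\},\qquad P_2=\{S:|S\cap\lambda|=1\}.$$
Given $J$, write $x=x^0+\omega1_\lambda$ with $x^0$ fixed and $(t,\omega)$ uniform. Then $Z_{P_1}$ is equivalent to $t$ and $Z_{P_2}$ to $t+\omega$. These are independent, so (3) reads
$$C_{\rm W}\le\sum_{S:\,|S\cap\lambda|\ge2}c_S .$$
A uniformly random line contains two given points with probability $\frac{p(p-1)}{D(D-1)}$. Average over $\lambda$ and use $\sum_Sc_S\le D\log p$ to get
$$C_{\rm W}\le\binom{p-1}2\frac{p(p-1)}{D-1}\log p .$$
For $p=3$ this gives $C_{\rm I}/C_{\rm W}\ge(D-1)/12$, and $m=1+D+\binom D2\le D^2$. ∎

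### E. Proof of Theorem 1(b)

In this subsection all rates and entropies are in units of $\log q$.

*The source.* Let
$$\Omega=\{x\in\mathbb F_q^{2d}:x_1+\dots+x_d=x_{d+1}+\dots+x_{2d}\}.$$
The coordinates $x_a$ are distinct nonzero linear forms on $\Omega$. Put $y_a=x_1+\dots+x_a$ for $a\le d$, and $y_a=x_{d+1}+\dots+x_a$ for $a>d$. Let $\epsilon_1,\dots,\epsilon_s$ be the standard basis of $\mathbb F_q^s$. The users are the following linear maps $f:\Omega\to\mathbb F_q^s$, where a map listed twice is a single user:

1. the zero map, which is user 1, and all $x_a\epsilon_k$;
2. all $x_a\epsilon_k+x_b\epsilon_l$ with $a\ne b$ and $k<l$;
3. all $y_a\epsilon_1$, and all $y_{a-1}\epsilon_1+x_a\epsilon_2$ with $a\notin\{1,d+1\}$.

A *label* is one of the forms $\ell_k(t)=t_k$, $1\le k\le s$, or $\ell_0(t)=t_1+\dots+t_s$. For each label $\ell$ and each pair of distinct users with $\ell\circ f=\ell\circ f'$, join $f$ and $f'$ by an edge labelled $\ell$. This multigraph defines the PIN source.

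For $t\in\mathbb F_q^s$ and $x\in\Omega$, let $z(t,x)\in\mathcal X$ assign the value $\ell(t+f(x))$ to each edge with label $\ell$ and endpoint $f$. Both endpoints give the same value. The wiretapper is defined by $N=\{z(t,0):t\in\mathbb F_q^s\}$. The zero user has edges with all the labels $\ell_1,\dots,\ell_s$, so we may identify $N$ with $\mathbb F_q^s$.

We claim that
$$\ker\sigma=\{(t+f(x))_{f\in V}:t\in\mathbb F_q^s,\ x\in\Omega\}. \tag{6}$$
Indeed, $\sigma(u)=0$ means that $\ell(u_f)=\ell(u_{f'})$ whenever $\ell\circ f=\ell\circ f'$. The tuples in (6) satisfy this condition.

Conversely, take such a $u$ and subtract a constant so that the zero user has value zero. Comparison with that user shows that $u_{x_a\epsilon_k}$ is a multiple of $\epsilon_k$. By the label $\ell_0$, the multiplier $\xi_a$ does not depend on $k$. Similarly $u_{y_a\epsilon_1}=\eta_a\epsilon_1$ for some $\eta_a$. The coordinate labels then force the values $\xi_a\epsilon_k+\xi_b\epsilon_l$ and $\eta_{a-1}\epsilon_1+\xi_a\epsilon_2$ at the remaining users.

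The label $\ell_0$ now gives $\eta_a=\eta_{a-1}+\xi_a$ for $a\notin\{1,d+1\}$. Coinciding users give $\eta_1=\xi_1$, $\eta_{d+1}=\xi_{d+1}$ and $\eta_d=\eta_{2d}$. So $\xi\in\Omega$ and $u_f=f(\xi)$, which proves (6).

For a subspace $A\subseteq A_0$, let $\Omega_A$ be the space of $x\in\Omega$ such that $(\ell_k(f(x)))_{f\in V}\in A$ for all $1\le k\le s$. By (6),
$$\rho(A)=s\dim A-\dim\Omega_A. \tag{7}$$

*Value of the intrinsic bound.* Let $A=A_{\mathcal P}$ and suppose $j=\dim\Omega_A\ge1$. Users in the same cell have the same restriction to $\Omega_A$, so it suffices to count distinct restrictions.

Choose $j$ coordinates $x_a$ that are linearly independent on $\Omega_A$. The users of type 1 give at least $1+sj$ restrictions. For each $k<l$, the users of type 2 give at least $j$ restrictions whose nonzero components are exactly the $k$th and $l$th. For $j\ge2$ this holds because $j(j-1)\ge j$. For $j=1$ it holds because every nonzero vector of $\Omega$ has at least two nonzero coordinates. Therefore
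$$|\mathcal P|-1\ge j\binom{s+1}2 .$$

For $a\le d<b$, let $x^{ab}\in\Omega$ be the indicator vector of $\{a,b\}$. Partitioning the users by $f(x^{ab})$ gives $1+\binom{s+1}2$ cells and $j\ge1$, so equality is attained. Lemma 1 and (7) give $C_{\rm I}=s-\frac2{s(s+1)}$.

*Converse part.* Let $J_0$ be the coset of $Z_V$ modulo $\{z(t,x):t\in\mathbb F_q^s,x\in\Omega\}$. Then $H(Z_V|J_0)\le s+2d-1$. For $a\le d<b$, let $J$ be the coset of $Z_V$ modulo $\{z(t,\omega x^{ab}):t\in\mathbb F_q^s,\omega\in\mathbb F_q\}$. With $\epsilon_0=0$, take the $s+1$ nonempty sets
$$P_k=\{f:f(x^{ab})=\epsilon_k\},\qquad 0\le k\le s .$$

Given $J$, the source is a fixed vector plus $z(t,\omega x^{ab})$, with $(t,\omega)$ uniform. The observations of $P_k$ depend only on $t+\omega\epsilon_k$, so $H(Z_{P_k}|J)\le s$. The zero user sees $t$, and the user $x_a\epsilon_1$ sees $\ell_0(t)+\omega$ on an edge to $x_a\epsilon_2$. So $H(Z_B|J)=s+1$, and (3) gives
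$$sC_{\rm W}\le s^2-1+\sum_{f\notin B}c_f .$$

At $x^{ab}$, all the forms $x_c$ and $y_c$ take values in $\{0,1\}$. For $c\notin\{1,d+1\}$, the forms $y_{c-1}$ and $x_c$ are never both 1 there. So the users outside $B$ are exactly those whose two nonzero components are $x_a$ and $x_b$. Each user is therefore outside $B$ for at most one of the $d^2$ pairs $(a,b)$. Averaging over the pairs gives
$$C_{\rm W}\le s-\frac1s+\frac{s+2d-1}{sd^2}\le s-\frac1s+\frac2d .$$

*Achievability part.* For any $A\subseteq A_0$, consider the linear map
$$\Omega_A^s\to A,\qquad (x^{(1)},\dots,x^{(s)})\mapsto\Big(\sum_{k=1}^s\ell_k\big(f(x^{(k)})\big)\Big)_{f\in V}.$$
Its entry at the user $x_a\epsilon_k$ is $x^{(k)}_a$, so it is injective. Hence $\dim\Omega_A\le\frac1s\dim A$. By (7), Lemma 3(a) and Lemma 2, we get $C_{\rm O}\ge s-\frac1s$. ∎

### F. Proof of Theorem 3(b)

Let $a\in\mathbb F_p^3$ have three distinct entries. The *scalar channel* with direction $a$ has input $x\in\mathbb F_p^3$, with one coordinate chosen by each user. Everyone receives $x$ modulo $\operatorname{span}(\mathbf1,a)$, and the wiretapper receives $x$ modulo $\operatorname{span}(\mathbf1)$. For $a=(0,1,2)$ this is the syndrome channel of (1), for which Lemma 3(a) gives nothing. The next lemma is proved in Section V.

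**Lemma 4.** *On every scalar channel, the rate $\frac12\log p-3.1$ is attainable.*

Regard the given source as an FLS over $\mathbb F_p$. For nonzero $a\in A_0$, let $\sigma_a(g)=\sigma(a\otimes g)$. Put $\mathcal Y=\sigma(A_0\otimes N)$ and $\delta=\dim\mathcal Y$. The partition into singletons gives $C_{\rm I}\le\frac\delta2\log p$.

If $\operatorname{rank}(\sigma_a)\log p\ge C_{\rm I}$ for every nonzero $a$, then Lemmas 2 and 3(a) give $C_{\rm O}=C_{\rm I}$, because $\dim A_0=2$.

Otherwise, fix $a$ with $r:=\operatorname{rank}\sigma_a<C_{\rm I}/\log p$. Then $2r<\delta$. The entries of $a$ are distinct. If they were not, $a$ would span $A_{\mathcal P}$ for a partition with two cells, contradicting Lemma 1. We now split off $\delta-2r$ scalar channels.

Extend $a$ to a basis $a,b$ of $A_0$. Let $N''$ be a complement of $\ker\sigma_a$ in $N$, so that $\dim N''=r$. Choose a subspace $\mathcal Y'\subseteq\mathcal Y$ of dimension $2r$ containing $\sigma_aN+\sigma_bN''$. Then $\mathcal Y=\mathcal Y'+\sigma_b(\ker\sigma_a)$. So there are $g_1,\dots,g_{\delta-2r}\in\ker\sigma_a$ whose images under $\sigma_b$ form a basis of $\mathcal Y/\mathcal Y'$. With $N'=\sigma_b^{-1}(\mathcal Y')$, we have
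$$N=N'\oplus\operatorname{span}(g_1,\dots,g_{\delta-2r}).$$

Write the inputs as $u_i=u_i'+\sum_jx_{ij}g_j$ with $u_i'\in N'$. The output is
$$\sigma(u)=\sigma(u')+\sum_j\mu_j\,\sigma_b(g_j),\qquad\sigma(u')\in\mathcal Y',$$
where $\mu_j$ is the coefficient of $b$ when $(x_{1j},x_{2j},x_{3j})$ is expanded in the basis $\mathbf1,a,b$. The wiretapper's differences split in the same way. Thus the syndrome channel is the product of its restriction to $N'$ and $\delta-2r$ scalar channels.

Since $\sigma$ maps onto $\mathcal Y$, this formula shows that $\sigma_aN'+\sigma_bN'=\mathcal Y'$. Hence $\rho'(A_0)=2r$. On $N'$, the map $\sigma_a$ still has rank $r$. For any $a'\in A_0$ independent of $a$ we have $\sigma_aN'+\sigma_{a'}N'=\mathcal Y'$, so $\sigma_{a'}$ has rank at least $r$ on $N'$. Lemma 3(a) therefore attains every rate below $r\log p$ on this factor.

Run the protocols for all factors side by side with independent randomness. Their rates add, so Lemmas 2 and 4 give
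$$C_{\rm O}\ge r\log p+(\delta-2r)\Big(\frac12\log p-3.1\Big)\ge\frac\delta2(\log p-7).$$
For $\log p\ge7$ the claim follows from $C_{\rm I}\le\frac\delta2\log p$. For smaller $p$ it is trivial. ∎

## V. Explicit protocol for the scalar channel

We prove Lemma 4. The protocol first simulates a version of the channel over the integers. Among any three integers, two have the same parity. As a result, two of the users always share one more binary digit than the third. They pass that digit to the third user, whose reply lets them share the next one.

*An integer direction.* On $\mathbb Z^3/\mathbb Z\mathbf1\cong\mathbb Z^2$, use the norm $\|v\|=\max_iv_i-\min_iv_i$. Its unit ball is a hexagon of area 3. The vectors that reduce modulo $p$ into $\operatorname{span}(\mathbf1,a)$ form a sublattice of index $p$. By Minkowski's convex body theorem, a shortest nonzero vector $v$ of this sublattice satisfies
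$$h:=\|v\|\le\sqrt{4p/3}<p .$$
The vector $v$ is primitive, since a common factor would be smaller than $p$ and could be divided out. In particular, $\mathbf1,v$ and $\mathbf1,a$ have the same span modulo $p$. Also, exactly two entries of $v$ have the same parity. After renumbering the users, we may assume
$$v=(0,v_2,v_3),\qquad v_2\text{ odd},\qquad v_3\text{ even},\qquad\gcd(v_2,v_3)=1 .$$
The channel output is then equivalent to the residue modulo $p$ of
$$\Delta=v_3(x_2-x_1)-v_2(x_3-x_1).$$
Moreover $p\nmid v_3$, because the entries of $a$ are distinct. Set
$$M=\lceil p/(2h)\rceil,\qquad L=\lceil\log(p/h^2)\rceil .$$
We have $L\ge0$, since $p/h^2\ge3/4$.

*Phase 1.* The users make $b$ channel uses with independent inputs, uniform on the integers $\{0,\dots,M-1\}$. Consider one use, and let $E=(x_2-x_1,x_3-x_1)\in\mathbb Z^2$.

The coefficients of $x_1,x_2,x_3$ in $\Delta$ sum to zero, and their absolute values sum to $2h$. Hence $|\Delta|\le h(M-1)<p/2$, and the output reveals $\Delta$ as an integer. Since $\gcd(v_2,v_3)=1$, it follows that
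$$E=(e_2,e_3)+\omega\,(v_2,v_3),$$
where $(e_2,e_3)$ is a public function of $\Delta$ and $\omega$ is an unknown integer.

Any two possible values of $\omega$ differ by at most $2(M-1)/h<p/h^2\le2^L$. So it suffices to make $\omega\bmod2^L$ public.

*Phase 2.* For $j=0,\dots,L-1$, suppose $\omega\bmod2^j$ is public for each of the $b$ uses. The users carry out three steps.

1. User 2 computes $x_1=x_2-e_2-\omega v_2$ modulo $2^j$. User 3 computes $x_1=x_3-e_3-\omega v_3$ modulo $2^{j+1}$, which is possible because $v_3$ is even. Thus users 1 and 3 both know the binary digit of $x_1$ of weight $2^j$.

2. Users 1 and 3 encode these $b$ digits as $\lceil b/\log p\rceil$ symbols of $\mathbb F_p$. For each symbol $w$, the channel is used with input $(w,w',w)$, where $w'$ is a fresh uniform symbol of user 2. The output reveals $w'-w$, so every user learns both $w$ and $w'$.

3. User 2 now knows $x_1$, and hence $\omega v_2$, modulo $2^{j+1}$. Since $v_2$ is odd, user 2 can compute $\omega\bmod2^{j+1}$, and announces it.

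At the end $E$ is public, so every user knows all inputs of both phases. Let $K$ consist of the $b$ values of $x_1$ from Phase 1.

*Rate.* The wiretapper's record is a function of the $b$ vectors $E$ and the differences $w'-w$. The latter are uniform and independent of the Phase 1 inputs. The vector $E$ takes $M^3-(M-1)^3\le3M^2$ values. Therefore
$$H(K|Y_{\rm w})\ge b\,H(x_1|E)=b\,\big(3\log M-H(E)\big)\ge b\log(M/3).$$
The protocol makes $b+L\lceil b/\log p\rceil$ channel uses. Other block lengths are reached by padding with zero inputs.

Let $y=\log(p/h)$. Then
$$\log(M/3)\ge y-\log6,\qquad \log p\le\log p+L\le2y+1 .$$
If $y\ge\log6$, letting $b\to\infty$ gives a rate of at least
$$\frac{y-\log6}{2y+1}\log p=\frac12\log p-\Big(\log6+\frac12\Big)\frac{\log p}{2y+1}\ge\frac12\log p-3.1 .$$
If $y<\log6$, then $\frac12\log p\le y+\frac12<3.1$, and the claim is trivial. ∎

## VI. Conclusion and future directions

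The intrinsic bound gives the capacity for tree-PIN sources with a linear wiretapper, but not for general PIN sources over any field. For ternary finite linear sources it can be too large by a factor of order $\sqrt m$. On the other hand, secure omniscience comes within a factor $m2^{m-1}$ of the bound for every FLS. For three users it is asymptotically optimal as the characteristic grows.

We have neither proved nor refuted the exact duality $C_{\rm O}=C_{\rm W}$. Theorem 1 shows that it cannot be proved by constructing an omniscience scheme that meets the intrinsic bound. The worst-case ratio $C_{\rm I}/C_{\rm W}$ for $m$ users is also undetermined, between order $\sqrt m$ and $m2^{m-1}$. Finally, we do not know whether the source (1) has capacity exactly $\frac12\log p$, even for $p=3$.

## Appendix: Proof of Lemma 1

Entropies here are in units of $\log q$. Fix a partition $\mathcal P$ with $r$ cells, and let $\pi_P$ be the projection onto the coordinates in a cell $P$. Put
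$$\nu=\dim N,\qquad\kappa_P=\dim(N\cap\ker\pi_P),\qquad\mathcal X_{\mathcal P}=\{z\in\mathcal X:\pi_Pz\in\pi_PN\text{ for all }P\in\mathcal P\}.$$

The tuples in $N^V$ that are constant on cells form a space of dimension $r\nu$. On it, $\sigma$ has rank $\rho(A_{\mathcal P})$. The map $u\mapsto(\pi_iu_i)_i$ sends the kernel of $\sigma$ in this space onto $\mathcal X_{\mathcal P}$, with fibres of dimension $\sum_P\kappa_P$. Hence
$$\rho(A_{\mathcal P})=r\nu-\sum_P\kappa_P-\dim\mathcal X_{\mathcal P}. \tag{8}$$

First take $J=Z_V+\mathcal X_{\mathcal P}$. This is a function of $Z_{\rm w}$, because $N\subseteq\mathcal X_{\mathcal P}$. We have $H(Z_P|J)=\nu-\kappa_P$ and $H(Z_V|J)=\dim\mathcal X_{\mathcal P}$. By (2) and (8), $C_{\rm I}\le\rho(A_{\mathcal P})/(r-1)$.

Now let $J$ be arbitrary, and put $\theta=H(Z_V|Z_{\rm w},J)$. The coset $W_P=Z_P+\pi_PN$ is a function of $Z_P$ and also of $Z_{\rm w}$. Since $H(Z_V|Z_P,Z_{\rm w})=\kappa_P$,
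$$H(Z_P|J)\ge H(W_P|J)+H(Z_P|Z_{\rm w},J)\ge H(W_P|J)+\theta-\kappa_P .$$
Together, the $W_P$ determine $Z_V+\mathcal X_{\mathcal P}$. Therefore
$$H(Z_V|J)=H(Z_{\rm w}|J)+\theta\le\sum_PH(W_P|J)+\dim\mathcal X_{\mathcal P}-\nu+\theta .$$
Subtracting and using (8) gives
$$\sum_PH(Z_P|J)-H(Z_V|J)\ge\rho(A_{\mathcal P})-(r-1)(\nu-\theta).$$
Finally, $\nu-\theta=I(Z_V\wedge J|Z_{\rm w})$. Divide by $r-1$ and minimize over $\mathcal P$ and $J$ to obtain
$$C_{\rm GA}\ge\min_{\mathcal P}\frac{\rho(A_{\mathcal P})}{|\mathcal P|-1}\ge C_{\rm I}.$$
Since $C_{\rm GA}\le C_{\rm I}$, equality holds throughout. ∎
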